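# An optimal-rate deautoconvolution algorithm for images with random texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an image with $N^d$ pixels from a noisy measurement of its full autoconvolution. The pixels are independent and uniformly sub-Gaussian, and their average variance is bounded below. Their laws, including the mean image, are otherwise arbitrary and unknown. The data are Poisson counts at exposure $T$, or carry Gaussian noise of the corresponding size. For $d\ge2$ we give a polynomial-time algorithm with mean squared error $O(1/T)$ per pixel whenever $T_0\le T\le N^{d/2}$, where $T_0$ does not depend on $N$. Nonnegative images are recovered outright, and signed images up to a global sign. The rate is optimal over this class. For $d=1$ the same bound holds once $T\ge\exp(C\sqrt{\log N})$. Under Gaussian noise, this growth is necessary up to the value of $C$.

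## 1. Introduction

The *deautoconvolution* problem asks for a function $x$, given its convolution with itself. It arises in spectroscopy [1], among other places. Choi and Lanterman [2] treated nonnegative images by minimizing Csiszár's $I$-divergence [3], which is the natural criterion for Poisson data. They reported that their reconstructions seemed to withstand noise, and left the study of noise levels open. This paper determines, for a broad class of images, how much noise the problem itself can bear.

Let $x$ have $M=N^d$ independent, uniformly sub-Gaussian pixels with average variance at least $\sigma^2>0$. We call $\mathbb Ex$ the *base image* and $x-\mathbb Ex$ the *texture*. For example, one may take any binary image and flip each pixel with probability $0.01$. One may also take any bounded image and independently perturb a fixed fraction of its pixels, at unknown places. The data are Poisson counts with means $T(x*x)(m)$, or $x*x$ plus Gaussian noise of variance $M/T$. We prove three results.

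- For $d\ge2$ and $T_0\le T\le M^{1/2}$, a polynomial-time algorithm has mean squared error at most $C/T$ per pixel, up to sign if $x$ can be negative. The constants depend only on $d$ and $\sigma$. For $d=1$ the same holds if also $T\ge\exp(C\sqrt{\log N})$ (Theorem 1).
- For uniformly distributed pixels, no estimator improves on the order $1/T$, even if it is told all pixels but the one being estimated (Theorem 2).
- For $d=1$ and Gaussian noise, the class contains laws for which no estimator asymptotically beats the zero estimate when $T\le\exp(c\sqrt{\log N})$ (Theorem 3).

Thus, in two or more dimensions, the nonlinearity costs only a constant factor, whatever the base image is.

### *1.1. Background on deautoconvolution and sign recovery*

Choi and Lanterman [2] established descent properties of their multiplicative iteration. Finesso and Spreij [4] proved that its limit points are Kuhn-Tucker points, and found numerical evidence of several local minima. Neither work bounds the reconstruction error. For functions of a continuous variable, ill-posedness and regularization are studied in [5, 6], and uniqueness in several dimensions in [7]. We know of no earlier error bound that is uniform in the number of pixels at the noise level considered here.

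In the Fourier domain the data give the square of a band-limited function, so the task is to recover a sign at each frequency. Related sign problems are solved by Thakur [8] and by Leshem *et al.* [9]. Elser and Eisebitt [10] proposed a noise threshold for phase retrieval. Alaifari *et al.* [11] traced instability in phase retrieval to regions separated by small values, and Section 6 uses that idea.

Recovering signs on a grid from noisy relative signs is the synchronization problem of Abbe *et al.* [12]. We use the minimum-weight decoder and contour argument of Dennis *et al.* [13]. Randomly perturbing an arbitrary input is the smoothed analysis of Spielman and Teng [14].

### *1.2. Motivation*

Two examples in Section 6 explain the setting. Without texture, two very different nonnegative images can have almost identical autoconvolutions. With texture, a deliberately chosen perturbation much smaller than our noise can still make recovery impossible. The proof must therefore use the randomness of both the image and the noise.

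The main difficulty is the base image. Its transform may be of size $\sqrt M$ at one frequency and vanish nearby, and such places can divide the frequency domain into pieces. We need to carry a sign across them with a failure probability that does not grow with $M$.

Two lemmas on entire functions make this possible. The first says that if a product $AB$ is small, then $A$ is small on one side of a straight line and $B$ is small on the other. The second deduces that, for any base image, the textures that permit a local sign error fall into eight sets of small diameter.

### *1.3. Organization*

Section 2 fixes the model, and Section 3 describes the algorithm. Section 4 proves its local properties, and Section 5 proves the error bound. Section 6 gives the lower bounds and examples. Section 7 closes with some remarks.

## 2. Problem statement

Let $\mathcal N=\{0,\dots,N-1\}^d$, $\mathcal M=\{0,\dots,2N-2\}^d$ and $M=N^d$. An image is a real function on $\mathcal N$, extended by zero. Its autoconvolution is

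$$(x*x)(m)=\sum_{n\in\mathcal N}x(n)x(m-n),\qquad m\in\mathcal M.$$

Let $\mathcal P(\sigma)$ be the class of laws under which the pixels are independent and

$$\mathbb E\exp(x(n)^2/2)\le2\quad(n\in\mathcal N),\qquad \frac1M\sum_n\operatorname{Var}x(n)\ge\sigma^2. \tag{1}$$

The first condition holds for any pixel with values in $[0,1]$. Given $x$, the measurements $y(m)$ are independent and follow one of two models.

**(P)** The image is nonnegative, and $Ty(m)$ is Poisson with mean $T(x*x)(m)$.

**(G)** The value $y(m)$ is normal with mean $(x*x)(m)$ and variance $M/T$.

In (P), a fixed $T$ means a bounded expected number of counts per pair of pixels.

Write $e(t)=\exp(2\pi it)$ and $\varepsilon=T^{-1/2}$, and define

$$F(\xi)=M^{-1/2}\sum_nx(n)e(n\cdot\xi/N),\qquad Y(\xi)=M^{-1}\sum_my(m)e(m\cdot\xi/N).$$

Then

$$Y=F^2+\varepsilon w,\qquad w(\xi)=M^{-1/2}\sum_m\nu(m)e(m\cdot\xi/N), \tag{2}$$

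where $\nu=(T/M)^{1/2}(y-x*x)$. We write $F=F_0+H$ with $F_0=\mathbb EF$. Let $\mathcal G$ be the grid $(\frac14\mathbb Z)^d$ modulo $N$. By Parseval's identity,

$$\sum_{\mathcal G}|F|^2=4^d\|x\|^2,\qquad\sum_{\mathcal G}|w|^2=4^d\|\nu\|^2, \tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. Let $\Omega$ be the event $\|x\|^2\le4M$. By (1), $\mathbb P(\Omega^c)\le e^{-M}$. On $\Omega$ we have $|F|\le2\sqrt M$ at all real frequencies.

The letters $C$ and $c$ denote positive constants that depend at most on $d$ and $\sigma$. In Sections 3–5 we assume $T_0\le T\le M^{1/2}$, with $T_0=T_0(d,\sigma)$ sufficiently large. In particular, $\varepsilon$ is small and $M$ is large.

## 3. Deautoconvolution algorithm

The parameters are

$$\delta=\varepsilon^{1/3},\qquad h=\lfloor c_0\log(1/\varepsilon)\rfloor,\qquad J=\lceil3\log M\rceil.$$

The absolute constant $c_0$ is fixed in Property 4. Two integers $r$ and $\beta$, depending on $d$ and $\sigma$, are fixed in Section 5.

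A *node* is a point $v\in\{0,\dots,\lceil N/h\rceil\}^d$, and its *cube* is $Q_v=hv+\{-h,\dots,h\}^d$. A *segment* of $Q_v$ is a set $\{\xi_0+ue_i:-h\le u\le h\}$, where $e_i$ is a coordinate vector and the centre $\xi_0\in Q_v$ has $i$-th coordinate $hv_i$. On a segment we write $f(z)=F(\xi_0+ze_i)$ for $z\in\mathbb C$. We abbreviate $Y(\xi_0+ue_i)$ to $Y(u)$, and do the same for $H$ and $w$.

The algorithm has six steps.

(i) On each segment, search for a *candidate*. This is a function $G(z)=\sum_{0\le n<N}g_ne(nz/N)$ such that, for $u\in\frac14\mathbb Z$,

$$|G(u)|\le2M,\qquad\text{and}\qquad|G(u)^2-Y(u)|\le8\varepsilon h(1+|u|)\ \text{ if }|u|\le2J. \tag{4}$$

Put $G=0$ if the search fails.

(ii) In each cube, multiply the candidates by signs so that any two differ by at most $2\delta$ where their segments cross. Leave them unchanged if this is impossible. Let $G_v$ be the resulting function on the segments of direction $e_1$.

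(iii) For neighbouring nodes, choose a *link* $\tau_{vv'}\in\{\pm1\}$ with $|G_v-\tau_{vv'}G_{v'}|\le2\delta$ on $Q_v\cap Q_{v'}$. Choose it arbitrarily if neither sign works.

(iv) Assign a sign $t_v$ to each node, starting from $t_0=1$. If $d=1$, multiply the links along the chain. If $d\ge2$, in each coordinate plane of nodes find signs that violate as few links as possible. Pass from $0$ to $v$ by changing one coordinate at a time, using the relative sign supplied by one such plane at each step. On $\frac14\mathbb Z\times\mathbb Z^{d-1}$ modulo $N$, put $\tilde F=t_vG_v$, using a fixed covering cube for each point.

(v) Let $U$ be the square root of $Y$ nearest to $\tilde F$, and put $a=\max(|Y|^{1/2},\varepsilon^{1/4})$. For $\xi\in\mathcal N$, let a subscript $j$ denote evaluation at $\xi+je_1/4$. Among the indices $0<|j|\le M$, let $E$ consist of the $r$ with the smallest values of $|j|^\beta a_j$. Set

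$$\hat F(\xi)=-\sum_{0<|j|\le M}\varphi(j)U_j,\qquad\varphi(j)=\chi(j)\prod_{l\in E}(1-j/l). \tag{5}$$

Here $\chi(j)=\int\psi(\theta)e(j\theta)\,d\theta$, for a fixed smooth $\psi$ of integral one supported in $(\frac14,\frac12)$.

(vi) Invert the discrete Fourier transform of $\hat F$ and take the real part. Of this image and its negative, output as $\hat x$ the one whose negative part has the smaller norm.

We explain the search in step (i). Put $\eta_u=\varepsilon h(1+|u|)$ and $\rho_u=\eta_u/\max(|Y(u)|,\eta_u)^{1/2}$. If $|g^2-Y(u)|\le\eta_u$, then $g$ is within $\rho_u$ of a square root of $Y(u)$. Conversely, every $g$ within $2\rho_u$ of a root satisfies $|g^2-Y(u)|\le8\eta_u$.

We try all $2^{16J+1}=M^{O(1)}$ choices of roots. For each choice, the constraints $|G(u)-\text{root}|\le2\rho_u$ and $|G(u)|\le2M$ are convex. The ellipsoid method [15] satisfies them in polynomial time whenever they can be met with half these bounds. Thus the search succeeds on $\Omega$ if $|w(u)|\le h(1+|u|)$ for all $u\in\frac14\mathbb Z$, since $f$ itself then meets the halved bounds.

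Step (ii) is a linear system modulo two. Step (iv) finds the ground state of a planar Ising model without external field, which takes polynomial time by matching [16]. The whole algorithm therefore runs in time polynomial in $M$.

## 4. Properties of the deautoconvolution algorithm

Properties 1 and 2 contain the probability estimates that we need. Neither depends on the base image.

**Property 1. (Large Values)**
*Let $k\ge1$, and let $\omega\ge0$ be a weight on $\mathcal G$ with $\max\omega\le C_0$ and $\sum\omega\le C_0k$. Then, with constants that may depend on $C_0$,*

$$\mathbb P\Big(\sum_{\mathcal G}\omega\,(|H|^2+|w|^2)\ge tk\Big)\le Ce^{-ctk},\qquad C\le t\le M/k.$$

*Also, $\mathbb E|H(\xi)|^4+\mathbb E|w(\xi)|^4\le C$ for every real $\xi$.*

*Proof.* The Hanson-Wright inequality [17] states that, if $X$ has independent centred coordinates of bounded sub-Gaussian norm, then

$$\mathbb P(X^{\mathsf T}SX\ge\mathbb EX^{\mathsf T}SX+t)\le2\exp\big(-c\min(t^2/\|S\|_{HS}^2,\ t/\|S\|)\big).$$

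The sums $\sum\omega|H|^2$ and $\sum\omega|w|^2$ are positive semidefinite forms in $x-\mathbb Ex$ and $\nu$. They have trace at most $Ck$ and, by (3), operator norm at most $C$. This proves the tail bound for $H$, and for $w$ in model (G).

In model (P), condition on an image in $\Omega$. The Poisson means are at most $4MT$, so Bernstein's inequality gives $\mathbb P(|\nu(m)|>t)\le2e^{-t^2/10}$ for $t\le\sqrt M$. Truncating at $\sqrt M$ and recentring gives sub-Gaussian variables. They differ from $\nu$ by $O(e^{-cM})$, except with probability $O(e^{-cM})$. This probability and $\mathbb P(\Omega^c)$ are absorbed because $tk\le M$.

The moment bound follows by expanding the fourth power. In model (P) we use that, given $x$, the second and fourth cumulants of $\nu(m)$ are at most $\|x\|^2/M$. □

**Property 2. (Small Values)**
*Let $\xi_1,\dots,\xi_k\in\mathcal G$ be distinct, with $k\le M^{1/3}$. For any $b\in\mathbb C^k$ and $t\ge M^{-1/10}$,*

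$$\mathbb P\big(|F(\xi_l)-b_l|\le t\text{ for all }l\big)\le(Ct^c)^k.$$

*Proof.* We use Esseen's method of characteristic functions [18], and may assume $t\le1$. Let $S:\mathbb R^M\to\mathbb R^{2k}$ send $x$ to $(F(\xi_l))_l$. Its columns have squared norm $k/M$, and $\|S\|^2\le4^d$. Let $\theta$ be normal with covariance $2t^{-2}I$, and let $\phi_n$ be the characteristic function of $x(n)$. The probability in question is at most

$$e^k\,\mathbb E\exp(-|Sx-b|^2/t^2)\le e^k\,\mathbb E_\theta\prod_n|\phi_n((S^{\mathsf T}\theta)_n)|. \tag{6}$$

Put $v_n=\operatorname{Var}x(n)$ if this variance is at least $\sigma^2/2$, and $v_n=0$ otherwise. Third moments are bounded, so $|\phi_n(u)|\le\exp(-v_nu^2/4)$ for $|u|\le c$.

Each $(S^{\mathsf T}\theta)_n$ has variance at most $2M^{-7/15}$. Hence all of them lie in $[-c,c]$, except with probability $2M\exp(-cM^{7/15})\le t^k$.

The matrix $\Sigma=S\operatorname{diag}(v_n)S^{\mathsf T}$ has trace at least $k\sigma^2/2$, and its eigenvalues $\lambda_l$ lie in $[0,C]$. By concavity of the logarithm,

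$$\mathbb E_\theta e^{-\theta^{\mathsf T}\Sigma\theta/4}=\prod_l(1+\lambda_l/t^2)^{-1/2}\le(1+C/t^2)^{-\operatorname{tr}\Sigma/(2C)}.$$

Substitution in (6) finishes the proof. □

Call a segment *calm* if

$$\sum_{u\in\frac14\mathbb Z}\frac{|H(u)|^2+|w(u)|^2}{(1+|u|)^2}\le h^2. \tag{7}$$

**Property 3. (Growth of the Residual)**
*On $\Omega$, step (i) finds a candidate $G$ on every calm segment. For all $z\in\mathbb C$, and with absolute constants,*

$$|G(z)^2-f(z)^2|\le C\varepsilon he^{C|z|},\qquad|H(z)|\le Che^{C|z|}.$$

*Proof.* By (7), $|H(u)|$ and $|w(u)|$ are at most $h(1+|u|)$, so the search succeeds. Put $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$ and $K_0(z)=\operatorname{sinc}(z/4)^4\operatorname{sinc}(z/J)^J$.

Let $\Psi$ be a trigonometric polynomial with frequencies in $[0,2]$. Then $u\mapsto\Psi(u)K_0(z-u)$ is square integrable and has spectrum in $[-1,3]$. The sampling theorem gives

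$$\Psi(z)=\sum_{u\in\frac14\mathbb Z}\Psi(u)K(z-u),\qquad K(z)=e(z)\operatorname{sinc}(4z)K_0(z).$$

The kernel satisfies

$$|K(z)|\le Ce^{C|\operatorname{Im}z|}(1+|z|)^{-4}\min\big(1,(J/(\pi|z|))^J\big).$$

Taking $\Psi=H$ proves the second bound.

Now take $\Psi=G^2-f^2$. Its samples are at most $9\varepsilon h(1+|u|)$ for $|u|\le2J$, and at most $5M^2$ everywhere. If $|z|\le J$, the samples with $|u|>2J$ carry a factor $\pi^{-J}\le M^{-3}$, and the first bound follows. If $|z|>J$, then $|\Psi(z)|\le CM^2e^{C|z|}\le CM^{-1}e^{(C+1)|z|}$, which also suffices. □

Property 3 controls a product of two entire functions, but neither factor separately. The next two lemmas show that this is enough. Their constants are absolute, and $\mathbb D$ is the closed unit disc. The classical theorems of Jensen and Hadamard used here can be found in [19].

**Lemma 1. (Splitting along a Line)**
*Let $\lambda\ge1$. Let $A$ and $B$ be nonzero entire functions of exponential type with*

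$$|A(z)B(z)|\le\varepsilon e^{\lambda(1+|z|)}. \tag{8}$$

*Then there is a real affine function $L$ on $\mathbb C$ such that*

$$|A|\le\varepsilon^{1/2}e^{L}W,\qquad|B|\le\varepsilon^{1/2}e^{-L}W,\qquad W(z)=e^{C_1\lambda(1+|z|^2)}.$$

*Proof.* Put $\Psi=AB$. Let $z_*$ maximize $\log|\Psi(z)|-\lambda|z|^{3/2}$, and put $\rho=|z_*|$.

The gradient of $|z|^{3/2}$ is globally Hölder continuous with exponent $1/2$. Hence the mean of $\log|\Psi|$ on the circle $|z-z_*|=t$ exceeds $\log|\Psi(z_*)|$ by at most $C\lambda t^{3/2}$. By Jensen's formula, $\Psi$ has at most $C\lambda t^{3/2}$ zeros within distance $t$ of $z_*$, for every $t>0$.

Hadamard's factorization gives

$$A(z_*+u)=A(z_*)e^{\alpha u}\prod_l(1-u/u_l)e^{u/u_l}.$$

We have $\log|(1-v)e^v|\le2\min(|v|,|v|^2)$ for every complex $v$. Summing over the zeros in dyadic shells yields

$$\log|A(z)|\le L_A(z)+C\lambda|z-z_*|^{3/2}, \tag{9}$$

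where $L_A$ is the first-order Taylor polynomial of $\log|A|$ at $z_*$. The same holds for $B$. By maximality, $\log|\Psi|$ and $\lambda|z|^{3/2}$ have the same gradient at $z_*$. Therefore

$$L_A(z)+L_B(z)\le\log|\Psi(z_*)|+C\lambda(\rho^{3/2}+|z|^{3/2}). \tag{10}$$

It remains to absorb the terms in $\rho$. The function $\mu(t)=\log\max_{|z|=t}|\Psi|$ is convex in $\log t$. Moreover, $\mu(t)-\lambda t^{3/2}$ is maximal at $t=\rho$, and $\mu(\rho)=\log|\Psi(z_*)|$. If $\rho\ge1$, the slope of $\mu$ at $\rho$, as a function of $\log t$, is therefore $\frac32\lambda\rho^{3/2}$. Convexity and (8), applied at $t=\rho^{3/2}$, give

$$\mu(\rho)\le\log\varepsilon+\lambda(1+\rho^{3/2})-\tfrac34\lambda\rho^{3/2}\log\rho.$$

Thus for each constant $C$ there is a $C'$ with $\log|\Psi(z_*)|+C\lambda\rho^{3/2}\le\log\varepsilon+C'\lambda$. For $\rho<1$ this is immediate from (8). Combine it with (9) and (10), and take $L=(L_A-L_B)/2$. □

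Fix $\lambda\ge1$ and an entire function $f_0$ of exponential type. Call an entire function $H$ *ambiguous* if $|H(z)|\le e^{\lambda(1+|z|)}$ and $f_0+H=A+B$, where $A$ and $B$ satisfy the hypotheses of Lemma 1 and

$$\min\big(\max_{\mathbb D}|A|,\ \max_{\mathbb D}|B|\big)>\varepsilon^{1/2}e^{2C_1\lambda}. \tag{11}$$

**Lemma 2. (Eight Classes of Ambiguous Textures)**
*For every $f_0$, the ambiguous functions can be divided into eight classes such that any two members of one class satisfy*

$$\max_{\mathbb D}|H-H'|\le\varepsilon^{1/7}e^{C_2\lambda}.$$

*Proof.* For each ambiguous $H$, choose $A$, $B$ and $L$. By (11), $L$ takes both signs on $\mathbb D$. Classify $H$ by the direction of $\nabla L$, using eight arcs of length $\pi/4$.

Let $H$ and $H'$ be in the same class, and rotate so that the arc is centred on the positive real axis. The zero lines of $L$ and $L'$ meet $\mathbb D$, so they lie in

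$$V=\{z:|\operatorname{Re}z|\le\tfrac12|\operatorname{Im}z|+2\}.$$

Both $L$ and $L'$ are negative to the left of $V$ and positive to its right.

Put $D=H-H'$ and $\Phi=A-A'$. Then $\Phi-D=B'-B$, since $f_0$ cancels. Lemma 1 gives

$$|\Phi|\le2\varepsilon^{1/2}W\ \text{ where }L,L'\le0,\qquad|\Phi-D|\le2\varepsilon^{1/2}W\ \text{ where }L,L'\ge0. \tag{12}$$

In both regions, $|\Phi|\le e^{C\lambda(1+|z|^2)}$.

The rest of the plane is the open set $O=\{LL'<0\}$, which lies in $V$. On $V$ we have $\operatorname{Re}z^2\le11-|z|^2/3$. Therefore $\Phi(z)e^{3C\lambda z^2}$ is bounded by $e^{34C\lambda}$ on $\partial O$. It tends to zero at infinity in $O$, because $\Phi$ has exponential type. By the maximum principle, the same bound holds in $O$. We conclude that $|\Phi|$ and $|\Phi-D|$ are at most $e^{C'\lambda}$ on the disc $|z|\le14$.

The first estimate in (12) holds on $|z+4|\le1$. The three-circles theorem, with centre $-4$ and radii $1$, $5$ and $10$, gives $|\Phi|\le\varepsilon^{1/7}e^{C''\lambda}$ on $\mathbb D$, since $\log2/(2\log10)>1/7$. With centre $4$ it gives the same bound for $\Phi-D$. Adding the two bounds proves the lemma. □

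**Property 4. (Recovery on a Segment)**
*There is an absolute $c_0>0$ with the following property. To each segment one can attach eight deterministic functions $f_1,\dots,f_8$ such that, on $\Omega$, if the segment is calm then at least one of these statements holds on $[-h,h]$:*

*(a) $|G-sf|\le\delta$ for some sign $s$;*

*(b) $|f-f_l|\le\varepsilon^{1/8}$ for some $l$.*

*Proof.* Take $A(z)=\frac12(f-G)(hz)$, $B(z)=\frac12(f+G)(hz)$ and $f_0(z)=F_0(\xi_0+hze_i)$. By Property 3, both (8) and the growth bound for $H(hz)$ hold with $\lambda=C_3h$, where $C_3$ is absolute. Choose $c_0$ so that $e^{2C_1\lambda}$ and $e^{C_2\lambda}$ are at most $\varepsilon^{-1/100}$.

If (11) fails, then (a) holds. Otherwise $H(hz)$ is ambiguous. The classes in Lemma 2 depend only on $f_0$, $\varepsilon$ and $\lambda$. Fix a member of each nonempty class, add $f_0$, and undo the scaling. This gives (b). □

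Call a cube *bad* if at least one of the following occurs:

1. One of its segments is not calm.
2. One of its segments satisfies (b).
3. We have $|F|\le2\delta$ at $h$ or more of its points.

Otherwise call it *good*.

**Property 5. (Bad Cubes Are Rare)**
*On $\Omega$, each good cube has a sign $s_v$ with $|G_v-s_vF|\le\delta$, and $\tau_{vv'}=s_vs_{v'}$ for good neighbours. Moreover, any given $k\le M^{1/4}$ cubes are all bad with probability at most $p^k$, where*

$$p=\exp(-c\log^2T).$$

*Proof.* In a good cube every segment satisfies (a), so step (ii) has a solution. In any solution, two segments have the same sign relative to $F$ if they cross at a point where $|F|>2\delta$. Fewer than $h$ points violate this inequality.

Two parallel segments in one coordinate plane are joined by $2h+1$ disjoint transversal segments. One transversal avoids all the violating points, so the two segments have the same sign. Hence all segments of a given direction agree. A single point with $|F|>2\delta$ then makes all directions agree. Neighbouring cubes share more than $h$ points, so the link is also correct.

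Now suppose that $k$ given cubes are bad. Fix a subfamily of $k'\ge ck$ cubes that are pairwise disjoint modulo $N$. At least $k''=\lceil k'/3\rceil$ of these are bad for the same reason. There are at most $3\cdot2^{k'}$ choices of the reason and of these $k''$ cubes. We bound the probability of each choice.

For the first reason, select an offending segment in each cube, in at most $(Ch^{d-1})^{k''}$ ways. Add the weights appearing in (7). The total weight is at most $Ck''$. It is pointwise bounded, because selected segments on a common line have distinct centres modulo $N$. Property 1 gives probability at most $Ce^{-ch^2k''}$.

For the second reason, select a segment and an index $l$ in each cube, again in at most $(Ch^{d-1})^{k''}$ ways. Property 2 gives probability at most $(C\varepsilon^c)^{hk''}$.

For the third reason, select $h$ points in each cube, in at most $(2h+1)^{dhk''}$ ways. Property 2 again gives $(C\varepsilon^c)^{hk''}$.

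Property 2 applies because $hk''\le M^{1/3}$ and $\delta\ge M^{-1/12}$. Since $h\asymp\log T$, each total is at most $\exp(-ck''\log^2T)$. □

## 5. Accuracy of the estimate

We first pass from local signs to a global sign. We then show that step (v) reduces the error from $\delta$ to order $\varepsilon$.

**Theorem 1. (Recovery at the Optimal Rate)**
*For every $d\ge1$ and $\sigma>0$ there are constants $T_0$ and $C$ with the following property. Let the law of $x$ belong to $\mathcal P(\sigma)$, let the data follow (P) or (G), and let $T_0\le T\le M^{1/2}$. If $d=1$, assume also that $T\ge\exp(C\sqrt{\log N})$. Then the algorithm of Section 3 runs in polynomial time and satisfies*

$$\frac1M\,\mathbb E\min_{s=\pm1}\|\hat x-sx\|^2\le\frac CT.$$

*If $x$ is nonnegative, the bound holds with $s=1$. The algorithm does not use the law of $x$.*

**Lemma 3. (Agreement of the Signs)**
*Under these assumptions there is a random sign $s$ such that, at every point where $\tilde F$ is defined,*

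$$\mathbb P(|\tilde F(\xi)-sF(\xi)|>\delta)\le Cp^{1/8}.$$

*Proof.* We work on $\Omega$, since $e^{-M}\le p$. Put $s_v=1$ for bad cubes, and take $s=s_0$. Call a link *wrong* if $\tau_{vv'}\ne s_vs_{v'}$. A wrong link has a bad endpoint.

If $d=1$, the extra assumption gives $p\le N^{-2}$. All cubes are then good except with probability $Cp^{1/2}$, which proves the claim.

Let $d\ge2$. Consider a coordinate plane, its minimizing signs $t'$, and two given nodes in it. Suppose that $t'$ gives these nodes the wrong relative sign. Then the edge boundary of $\{v:t'_v\ne s_v\}$ contains a minimal cut $\Gamma$ that separates them. On $\Gamma$, the links violated by $t'$ are exactly the correct ones. Reversing $t'$ on one side of $\Gamma$ cannot reduce the number of violations, so at least half of the links in $\Gamma$ are wrong.

If half of $\ell$ given links are wrong, then at least $\ell/8$ of their at most $2\ell$ endpoints are bad. For $\ell\le\ell_0=\lfloor M^{1/4}\rfloor$, this has probability at most $4^\ell p^{\ell/8}$.

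A minimal cut is dual to a simple cycle or to a path joining two boundary points. One of length $\ell$ that separates the given nodes lies within distance $C\ell$ of one of them, so there are at most $C4^\ell$ such cuts. Those with $\ell\le\ell_0$ contribute at most $Cp^{1/8}$.

A longer cut can be divided into paths with lengths between $\ell_0/2$ and $\ell_0$. In one of these paths at least half of the links are wrong. This has probability at most $CM\sum_{\ell\ge\ell_0/2}16^\ell p^{\ell/8}\le p$.

Step (iv) uses at most $d$ relative signs to reach a node. The cube of that node is good except with probability $p$. A union bound completes the proof. □

*Proof of Theorem 1.* Step (v) is odd in $\tilde F$, so we may multiply through by $s$ and take $s=1$. Let $q$ denote quantities of size $O(\exp(-c\log^2T))$. They are smaller than any fixed power of $\varepsilon$.

*The square roots.* At a given frequency, Lemma 3 and Property 1 give $|\tilde F-F|\le\delta$ and $|w|\le h$, except with probability $q$. Outside this exceptional event,

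$$|U-F|\le C\varepsilon(1+|w|)(1+a^{-4}). \tag{13}$$

Indeed, suppose first that $|Y|^{1/2}\ge\varepsilon^{1/4}$. The root nearest to $F$ is within $\varepsilon|w|/a$ of $F$. It is also the root nearest to $\tilde F$, because $\delta+\varepsilon^{3/4}h<\varepsilon^{1/4}$. If instead $|Y|^{1/2}<\varepsilon^{1/4}$, then $|U|+|F|\le1=\varepsilon a^{-4}$.

In all cases $|U-F|\le2|F_0|+2|H|+|w|+1$. By the fourth-moment bounds, the exceptional event contributes at most $q(1+|F_0|)$ to the $L^2(\mathbb P)$ norm of $U-F$.

*The discarded samples.* Fix $\xi\in\mathcal N$. Let $Z$ be the $(r+1)$-th smallest of the numbers $|j|^\beta a_j$ in step (v). Thus $Z\ge\varepsilon^{1/4}$, and $a_j\ge Z|j|^{-\beta}$ for $j\notin E$. We claim that $r$ and $\beta\ge d$ can be chosen so that

$$\mathbb EZ^{-16}\le C. \tag{14}$$

Let $\varepsilon^{1/4}<t\le1$. If $Z<t$, then $r+1$ indices satisfy $\varepsilon^{1/4}\le a_j<t|j|^{-\beta}$. They have $|j|\le\varepsilon^{-1/(4\beta)}<N$, so they give distinct points of $\mathcal G$. Except with probability $q$, we have $|w_j|\le h$ throughout this range. Then $|F_j|\le2t|j|^{-\beta}$ at each of the $r+1$ indices.

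Consider a given set of such indices, with largest modulus $\ell$. Apply Property 2 once to the whole set with radius $2t$, and once to an index of modulus $\ell$. The geometric mean of the two bounds is at most $C_rt^{c(r+1)/2}\ell^{-c\beta/2}$. There are at most $2(2\ell)^r$ such sets.

Choose $r$ with $c(r+1)/2\ge20$, and then $\beta\ge d$ with $c\beta/2\ge r+2$. Summing over $\ell$ gives $\mathbb P(Z<t)\le Ct^{20}+q$. Since $Z^{-16}\le\varepsilon^{-4}$, this proves (14).

*Interpolation.* The sequence $F_j$ has frequencies in $[0,\frac14)$. By Poisson summation and the support of $\psi$, we have $\sum_{j\in\mathbb Z}\chi(j)P(j)F_j=0$ for every polynomial $P$. Since $\varphi(0)=1$, it follows that

$$F(\xi)=-\sum_{j\ne0}\varphi(j)F_j.$$

The filter $\varphi$ vanishes on $E$. Whatever $E$ is, $|\varphi(j)|\le|\chi(j)|(1+|j|)^r\le C|j|^{-4\beta-2}$.

Subtract this identity from (5), and apply (13), (14) and the Cauchy-Schwarz inequality. With norms taken in $L^2(\mathbb P)$,

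$$\|\hat F(\xi)-F(\xi)\|_{L^2}\le C\varepsilon+q\sum_{j\ne0}\frac{1+|(F_0)_j|}{j^2}+C\sum_{|j|>M}\frac{\|F_j\|_{L^2}}{j^2}.$$

For each $j$, Parseval's identity shows that the averages of $|(F_0)_j|^2$ and $\mathbb E|F_j|^2$ over $\xi\in\mathcal N$ are at most $C$. Hence the root mean square of the left side over $\xi$ is at most $C(\varepsilon+q+1/M)\le C\varepsilon$. Fourier inversion gives the stated bound.

*The global sign.* Suppose that $x\ge0$, and put $\eta=\|\hat x+x\|$. The positive part of $\hat x$ has norm at most $\eta$. By step (vi), so does its negative part. Hence $\|\hat x-x\|\le2\|\hat x\|+\eta\le4\eta$. Removing the minimum over signs therefore costs at most a factor of $16$. □

## 6. Lower bounds and examples

**Theorem 2. (The Rate Cannot Be Improved)**
*Let the pixels be independent and uniform on $[0,1]$, let $T\ge1$, and let $N$ be sufficiently large. In either noise model, every estimator satisfies*

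$$M^{-1}\mathbb E\min_{s=\pm1}\|\hat x-sx\|^2\ge c/T.$$

*Proof.* Replacing $\hat x$ by its pixelwise absolute value, we may drop the sign. Take a pixel $n\in[N/4,3N/4]^d$, and reveal all the others. Changing $x(n)$ by $\Delta$ changes $x*x$ only on $n+\mathcal N$, and there by at most $2\Delta$. In model (G), the two data laws have Kullback-Leibler divergence at most $2T\Delta^2$.

For model (P), note that each $m\in n+\mathcal N$ is a sum of two pixel positions in at least $cM$ ways. By Hoeffding's inequality, with probability at least $1/2$ the revealed pixels ensure that $(x*x)(m)\ge cM$ for all such $m$. The divergence is then at most $CT\Delta^2$.

Take $\Delta=c/\sqrt T$, so that the two laws are within $1/2$ in total variation. The average squared error under the values $u$ and $u+\Delta$ is then at least $\Delta^2/8$. Integrate over $u\in[0,1-\Delta]$ and sum over these pixels. □

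**Theorem 3. (One Dimension Requires a Growing Exposure)**
*Let $d=1$, and let the data follow (G). There is a constant $c>0$ and, for each large $N$, a law in $\mathcal P(1/5)$ with the following property. If $T\le\exp(c\sqrt{\log N})$, then every estimator satisfies*

$$\mathbb E\min_{s=\pm1}\|\hat x-sx\|^2\ge(1-o(1))\,\mathbb E\|x\|^2\qquad(N\to\infty).$$

*Proof.* Put $L=\lfloor c_1\sqrt{\log N}\rfloor$ and $\Lambda=400L$, with $c_1$ small. It suffices to treat $T\le e^L$.

Let $b$ be the indicator of the integers in $[N/4,N/2]$, convolved $L$ times with the uniform distribution on $\{0,\dots,\lfloor N/(4L)\rfloor-1\}$. Then $0\le b\le1$, its support lies in $[N/4,3N/4]$, and $\sum b^2\ge N/9$. Set $x(n)=b(n)g(n)$, where the $g(n)$ are independent centred normal variables of variance $1/2$. This law belongs to $\mathcal P(1/5)$.

Let $\gamma_k$ be the unitary discrete Fourier coefficients of $g$. Then

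$$F(\xi)=\sum_{k\bmod N}\alpha(\xi-k)\gamma_k,\qquad|\alpha(u)|\le\min\big(1,(4L/|u|)^L\big), \tag{15}$$

where $\alpha(u)=N^{-1}\sum_nb(n)e(nu/N)$ and $|u|$ is the distance to $N\mathbb Z$.

Call $4\Lambda$ consecutive frequencies in $(0,N/2)$ a *gap* if all of them have $|\gamma_k|\le e^{-4L}$. These coefficients are independent. A given interval is therefore a gap with probability at least $e^{-CL^2}\ge N^{-1/2}$.

Fix $K$, and divide $(0,N/2)$ into $K$ equal parts. With probability $1-o(1)$, every part contains a gap and $\max|\gamma_k|\le\log N$. On this event, cut at the middle of the first gap in each part, and at the mirror images of these points. This gives $K+1$ symmetric frequency bands, and an orthogonal decomposition $g=\sum g_l$.

The cuts depend only on the moduli $|\gamma_k|$. Thus replacing $g$ by $\sum s_lg_l$, with independent uniform signs $s_l$, preserves its law. Let $F_s$ be the transform of the resulting image.

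For $\xi\in\frac12\mathbb Z$ modulo $N$, let $R(\xi)$ be the sum of $|\alpha(\xi-k)\gamma_k|$ over all $k$ outside the band of $\xi$. Each such $k$ either lies in a gap or its mirror image, or is at distance at least $\Lambda$ from $\xi$. Summing (15) according to the distance from $\xi$ to the nearest cut gives

$$\sum_\xi R(\xi)^2\le K(\log N)^Ce^{-8L}.$$

The contribution of the band containing $\xi$ is at most $C\Lambda\log N$, and its square does not depend on the signs. By Parseval's identity, the data laws for any two sign vectors have divergence

$$\frac T4\sum_\xi|F_s(\xi)^2-F_{s'}(\xi)^2|^2\le TK(\log N)^Ce^{-8L}=o(1).$$

Given the $g_l$, the data are thus independent of the signs up to $o(1)$ in total variation. For any unit vector $v$ computed from the data, the orthogonality of the $g_l$ gives

$$\mathbb E\langle v,x\rangle^2\le\mathbb E\max_l\|g_l\|^2+o(N)\le CN/K+o(N).$$

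Finally, $\min_s\|\hat x-sx\|^2\ge\|x\|^2-\langle v,x\rangle^2$ when $\hat x$ is a multiple of $v$. Since $K$ is arbitrary, the theorem follows. □

**Example 1. (Texture Cannot Be Omitted)**
Let $\phi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Put

$$x_\pm(n)=\tfrac12\phi(n/N)\big(1\pm(-1)^{n_1}\big).$$

These nonnegative images have disjoint supports and squared norms of order $M$. The difference of their autoconvolutions is

$$\sum_n(-1)^{n_1}\phi(n/N)\phi((m-n)/N),$$

which is $O(N^{-k})$ for every $k$, by summation by parts. In neither model can they be distinguished at an exposure polynomial in $N$.

**Example 2. (The Noise Must Be Random)**
Let the pixels be independent centred normal variables of variance $1/2$. Write $x=x_1+x_2$, where $x_1$ contains the discrete frequencies with $|k_1|<N/4$, and put $x'=x_1-x_2$. Then $x'$ has the same law as $x$ and is asymptotically orthogonal to it. Also, $x*x-x'*x'=4\,x_1*x_2$.

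The transforms of $x_1$ and $x_2$ are independent. By the decay of the Dirichlet kernel, one of their variances at $\xi$ is at most $C/(1+\operatorname{dist}(\xi_1,\pm N/4))$. Parseval's identity gives

$$\mathbb E\|x*x-x'*x'\|^2\le CM^2\,\frac{\log N}{N}.$$

The noise in (G) has energy of order $M^2/T$, which is far larger when $T$ is fixed. A stability estimate in terms of the Euclidean norm of the noise therefore cannot yield Theorem 1.

## 7. Conclusions

For images with independent, uniformly sub-Gaussian pixels and average variance bounded below, deautoconvolution in two or more dimensions succeeds at an exposure that does not grow with the image. The error has the optimal order $1/T$ for $T_0\le T\le M^{1/2}$, uniformly in the unknown base image. In one dimension, with Gaussian noise, the exposure needed for this class is $\exp(\Theta(\sqrt{\log N}))$.

The constants and the exponent in the running time are large, and we do not propose the algorithm as a practical method in its present form. We have not shown that the multiplicative iteration of [2] attains the same accuracy. It would be useful to know whether it does so when started from a rough estimate with the correct Fourier signs. We also leave open the analogue of Theorem 3 for Poisson data, and the extension of Theorem 1 to dependent textures.
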